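\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm, bbm}
\usepackage{enumerate, algorithm, booktabs}
\usepackage{natbib, hyperref}
\usepackage[title]{appendix}

\newtheorem{prop}{Proposition}
\newtheorem{them}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assu}{Assumption}
\newtheorem*{remk}{Remark}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\POW}{\mathrm{POW}}
\newcommand{\ent}{\mathsf{h}}

\begin{document}

\title{\bf The limits of factor-adjusted multiple testing\\ under arbitrary alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Factor-adjusted multiple testing usually separates signals from latent factors by restricting the signals. We study when no restriction is needed, for $m$ tests and $n=o(m^2)$ observations with normal idiosyncratic errors and a known number of pervasive, symmetrically distributed factors. With few explanatory variables, the factor variance that cannot be removed is, in the minimax sense, the inverse Fisher information of the factor law. The normal law is the unique worst case. The false discovery proportion and the power of the oracle can be matched under all alternatives if and only if this information is infinite in every direction. Many explanatory variables change the criterion. Take one factor, $p\sim\kappa n$ standard normal explanatory variables with $0<\kappa<1$, and $\log m=o(\sqrt n)$. Then the oracle can be matched if $\kappa<1-d$ and cannot if $\kappa>1-d$, where $d$ is the lower R\'enyi information dimension of the factor law. We also give an example in which the AdaFAT of Du and Wu misses the oracle under its original assumptions.
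\end{abstract}

\newpage

\section{Introduction}
\label{sec:int}

The procedures of \cite{bh} and \cite{sts} control the false discovery rate (FDR) of independent tests. Under strong correlation their false discovery proportion (FDP) and power vary widely between samples. \cite{ls} and \cite{fkc} traced this variation to latent factors, as in the model
\begin{equation}\label{equ:model-i}
y_{ij}=\alpha_j+\beta_j'x_i+\gamma_j'z_i+\varepsilon_{ij},\qquad i\leq n,\ j\leq m,
\end{equation}
where $x_i$ is observed, $z_i$ is not, and the hypotheses are $\alpha_j=0$. An oracle would subtract the realized contribution of the factors from each statistic. A feasible procedure has to tell this contribution apart from the vector $\alpha$.

The known ways of doing so restrict $\alpha$. \cite{gs} used known nulls. \cite{wzho}, \cite{farm} and \cite{ld} used sparsity. For a common shift, \cite{cdrv} assumed effects of one sign and \cite{kg} assumed a majority of nulls. \cite{dw} allowed any proportion of alternatives, provided that the nonzero effects are bounded away from zero. Their FAT-DW also needs $\alpha$ to be nearly uncorrelated with the loadings, and their AdaFAT was designed to avoid this. \cite{harada} recently treated dense alternatives whose standardized effects diverge, with guarantees for known loadings.

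Two remarks of \cite{dw} motivate our work. They note that the estimated factors are orthogonal to the design, so that the required contribution cannot be read from them directly. They also describe their normality assumption as a trade-off made to allow explanatory variables. For normal factors, orthogonality is independence, and the estimated factors indeed say nothing about the contribution. For other laws they can reveal part or all of it, and the explanatory variables affect how much.

In this paper we find when every condition on $\alpha$ can be dropped. The factors are pervasive with a symmetric law $F$, their number is known, the errors are normal, and $n=o(m^2)$. For designs of small leverage, the minimax squared error of the adjustment to test $j$ is asymptotically $\gamma_j'K\gamma_j$, where $K$ is the inverse Fisher information of $F$. A closed-form procedure that does not know $F$ comes arbitrarily close to this value. The oracle's FDP and power can be matched for all $\alpha$ exactly when $K=0$. For one factor, a standard normal design with $p/n\to\kappa\in(0,1)$, and $\log m=o(\sqrt n)$, the boundary is instead $\kappa=1-d$, with $d$ the lower information dimension of $F$. In that design a hidden symmetric binary label can be removed for every $\kappa<1$, a uniform factor only for $\kappa=0$, and a normal factor never. We also show that the AdaFAT does not have the oracle property claimed for it.

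Our tools have several sources. Identification through non-normality goes back to \cite{reiersol}. The role of Fisher information in detecting a shift is due to \cite{shepp}. Adaptive estimation under symmetry is due to \cite{stone} and \cite{bickel}, among others, and our estimator follows the moment construction of \cite{newey}. Theorem \ref{the:few} carries this theory over to unobserved factors and to multiple testing. \cite{cs} give recent algorithms and lower bounds for adaptive regression. \cite{wv} showed that information dimension is the threshold for stable recovery of a whole vector in compressed sensing, and that normal matrices attain it for mixtures of discrete and continuous laws. Theorem \ref{the:many} concerns a single linear functional, the intercept, at accuracy $o(n^{-1/2})$. Failure to recover the vector does not by itself rule out that accuracy, and our lower bound also covers singular laws. We know of no earlier version of either theorem for model (\ref{equ:model-i}).

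Section \ref{sec:des} introduces the model and the procedure, and section \ref{sec:mai} states the results. Section \ref{sec:num} evaluates them for common laws. Section \ref{sec:con} concludes, and the proofs follow in the appendices.

\begin{remk}
We write $\one_n$ for the vector of ones and $Q(A)$ for the projection onto the orthogonal complement of the columns of $A$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Limits are taken as $n\to\infty$ with $m=m_n$. The positive constants $c$ and $C$ may change from line to line and do not depend on $n$, $j$, $\alpha$ or the $\beta_j$.
\end{remk}

\section{Model Description}
\label{sec:des}

\subsection{Model Setup}

In matrix form, equation (\ref{equ:model-i}) reads
\begin{equation*}
Y=\one_n\alpha'+XB+Z\Gamma+E,
\end{equation*}
with $X\in\R^{n\times p}$, $Z\in\R^{n\times q}$ and $\Gamma=(\gamma_1,\ldots,\gamma_m)$. The rows of $E$ have covariance $\Sigma=(\sigma_{jl})$, with diagonal part $\Lambda$. Both $\alpha\in\R^m$ and $B\in\R^{p\times m}$ are unrestricted. The matrix $\widetilde X=(\one_n,X)$ has full column rank, and we put
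\begin{gather*}
Q=Q(\widetilde X),\qquad P=I_n-Q,\qquad k=n-p-1,\\
c_n=\|Q(X)\one_n\|,\qquad e=Q(X)\one_n/c_n.
\end{gather*}
Thus $e$ is a unit vector and $Pe=e$. The scaled least squares intercepts are
\begin{equation*}
\vartheta=Y'e=c_n\alpha+\Gamma'\zeta+\eta,\qquad \zeta=Z'e,\quad \eta=E'e.
\end{equation*}
As in \cite{dw}, the oracle and the adjusted statistics are
\begin{equation}\label{equ:tests}
T_{ora}=\Lambda^{-1/2}(\vartheta-\Gamma'\zeta)\quad\text{and}\quad
T_{adj}=\widehat\Lambda^{-1/2}(\vartheta-\widehat\Gamma'\hat\zeta).
\end{equation}

\subsection{Methodology}

We estimate $\zeta$ from the residuals $\widetilde Y=QY$, which involve neither $\alpha$ nor $B$. Principal components recover $QZ$ up to rotation. To see why this can be enough, let $p=0$ and $z_i=\pm1$. The entries of $QZ$ then take the two values $\pm1-\bar z$, and their midpoint is $-\bar z=-\zeta/\sqrt n$. More generally, we will show for smooth odd $g$ that
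\begin{equation*}
\sum_i e_i\,g(\hat z_i)\approx\sum_i e_i\,g(z_i)-\Ex[\nabla g(z)]'\zeta .
\end{equation*}
A function with a large mean slope and a small variance therefore measures $\zeta$. Algorithm \ref{alg} searches for such functions among the coordinates of the column vector
\begin{equation*}
\phi(z)=\Big(z;\ \exp(-\|z\|^2/2)\,z^{\otimes(2l-1)},\ l=1,\ldots,L\Big),
\end{equation*}
where the integer $L$ is the only tuning parameter.

\begin{algorithm}
\caption{Factor adjustment by shape}\label{alg}
\begin{enumerate}[(S1)]
\item Let $\widehat Z$, with rows $\hat z_i'$, be $\sqrt k$ times the $q$ leading orthonormal eigenvectors of $\widetilde Y\widetilde Y'$. Set $\widehat\Gamma=\widehat Z'\widetilde Y/k$ and $\widehat\Lambda=\mathrm{diag}(\widetilde Y'\widetilde Y/k-\widehat\Gamma'\widehat\Gamma)$.
\item With $\nabla\phi$ the Jacobian matrix, compute
\begin{equation*}
\widehat D=\frac1n\sum_i\nabla\phi(\hat z_i),\qquad
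\widehat M=\frac1n\sum_i\phi(\hat z_i)\phi(\hat z_i)'+\frac1L I .
\end{equation*}
\item Let $\hat\zeta$ be the projection onto the ball $\{u:\|u\|\leq L\}$ of
\begin{equation*}
\zeta^\circ=-\big(\widehat D'\widehat M^{-1}\widehat D\big)^{-1}\widehat D'\widehat M^{-1}\sum_i e_i\,\phi(\hat z_i).
\end{equation*}
\end{enumerate}
\end{algorithm}

\begin{remk}
Both inverses exist, because $\widehat M$ has a ridge term and $\widehat D$ contains an identity block. A rotation of $z$ acts orthogonally on $\phi(z)$. Rotating all the $\hat z_i$ therefore rotates $\hat\zeta$ and $\hat\gamma_j$ in the same way and leaves $T_{adj}$ unchanged.
\end{remk}

\subsection{Multiple Testing Framework}

Let $m_0$ and $m_1$ count the zero and nonzero $\alpha_j$. A rejection set with $V$ false and $S$ true discoveries has size $R=V+S$, and
\begin{equation*}
\FDP=V/\max\{R,1\},\qquad \POW=S/\max\{m_1,1\}.
\end{equation*}
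For the statistics in (\ref{equ:tests}), an argument $t$ refers to the set $\{j:2\Phi(-|T_{\cdot,j}|)\leq t\}$.

We call the oracle \emph{attainable} if there are statistics $T_{adj}$, constructed without knowledge of $(\alpha,B,\Gamma,\Sigma)$, such that for every $t\in(0,1)$
\begin{equation}\label{equ:att}
\sup_{\alpha,B}\Ex\Big\{|\FDP_{adj}(t)-\FDP_{ora}(t)|+|\POW_{adj}(t)-\POW_{ora}(t)|\Big\}\to0 .
\end{equation}
This is the conclusion of Theorem 1 of \cite{dw}, now required for all alternatives. We call the oracle \emph{unattainable} if for every $t\in(0,1)$
\begin{equation}\label{equ:unatt}
\liminf_{n}\,\inf\,\sup_{\alpha,B}\Ex\Big\{[\FDP-\FDP_{ora}(t)]_++[\POW_{ora}(t)-\POW]_+\Big\}>0 .
\end{equation}
The infimum runs over all rejection rules, including those that know $\Gamma$, $\Sigma$ and the factor law. Statement (\ref{equ:unatt}) is stronger than the failure of (\ref{equ:att}), since it does not penalize a rule for beating the oracle.

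For FDR control at level $\tau\in(0,1)$, fix $\nu\in[0,1)$. The threshold of \cite{sts}, restricted to $t\geq t_0$, is
\begin{equation}\label{equ:storey}
t^*(t_0)=\sup\Big\{t\in[t_0,1]:\frac{m-R(\nu)}{1-\nu}\,t\leq\tau\max\{R(t),1\}\Big\}.
\end{equation}
Nothing is rejected if the set is empty.

\section{Analytical Results}
\label{sec:mai}

\subsection{Model Assumptions}

Fix $0<b_{min}\leq b_{max}<\infty$ and consider the following conditions.
\begin{enumerate}[(C1)]
\item The $z_i$ are i.i.d.\ copies of a vector $z$ with a fixed law $F$ on $\R^q$, where $q$ is known, $-z$ has law $F$, and $\Ex zz'=I_q$. The rows of $E$ are i.i.d.\ $N(0,\Sigma)$. The matrices $X$, $Z$ and $E$ are independent.
\item $\max_j\|\gamma_j\|\leq b_{max}$ and $\lambda_{min}(\Gamma\Gamma'/m)\geq b_{min}$. The eigenvalues of $\Sigma$ lie in $[b_{min},b_{max}]$, and $n=o(m^2)$.
\item $X$ is deterministic and $\ell_n:=(\sum_iP_{ii}^2)^{1/2}\to0$.
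\item $q=1$, the entries of $X$ are i.i.d.\ $N(0,1)$, $p/n\to\kappa\in[0,1)$, and $\log m=o(\sqrt n)$.
\end{enumerate}

\begin{assu}\label{assu1}
Conditions (C1), (C2) and (C3) hold.
\end{assu}

\begin{assu}\label{assu2}
Conditions (C1), (C2) and (C4) hold.
\end{assu}

The factors need only two moments and need not have a density. The rate $n=o(m^2)$ is the usual one for treating estimated factors as observed \citep{bai}. Condition (C3) holds for fixed $p$ if the largest leverage vanishes, and for $p=o(\sqrt n)$ if the leverages are comparable.

Two features of $F$ enter the results. The first is its Fisher information in the direction $u\in\R^q$, in the variational form of \cite{huber}:
\begin{equation}\label{equ:J}
J(u)=\sup_g\big\{2\,\Ex\,u'\nabla g(z)-\Ex\,g(z)^2\big\},
\end{equation}
where $g$ ranges over $C^1$ functions with bounded gradient. By the Riesz theorem, $J(u)<\infty$ if and only if some $\psi_u\in L^2(F)$ satisfies
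\begin{equation}\label{equ:score}
\Ex\,u'\nabla g(z)=\Ex\,g(z)\psi_u(z)\quad\text{for all such }g .
\end{equation}
In that case $\Ex\psi_u=0$ and $J(u)=\Ex\psi_u^2$. So $J$ is a quadratic form on the subspace where it is finite. We define the symmetric matrix $K$ by
\begin{equation*}
v'Kv=\sup_u\{2v'u-J(u)\}.
\end{equation*}
It is the inverse of the information matrix when that matrix is finite. Taking $g(z)=u'z$ gives $J(u)\geq\|u\|^2$, so $0\preceq K\preceq I_q$. The equality $K=I_q$ means $\psi_u(z)=u'z$ for all $u$, which is Stein's characterization of the normal law. The equality $K=0$ means $J(u)=\infty$ for all $u\neq0$.

The second feature, for $q=1$, is the lower information dimension
\begin{equation*}
d=\liminf_{r\downarrow0}\frac{\mathcal H_r}{\log(1/r)}\in[0,1],
\end{equation*}
where $\mathcal H_r$ is the Shannon entropy of $\lfloor z/r\rfloor$. If $F$ mixes a discrete law with an absolutely continuous one, then $d$ is the weight of the continuous part \citep{renyi}.

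\subsection{Main Results}

We begin with screening, the route taken by the AdaFAT. That algorithm keeps the indices not rejected by the unadjusted t-tests and regresses $\vartheta_j$ on $(1,\hat\gamma_j')$ over them to obtain $\hat\zeta$. It then deletes the indices rejected by $T_{adj}$ and repeats, until two successive rejection sets agree.

\begin{prop}\label{pro:ada}
Let $p=0$, $q=1$, $F=N(0,1)$, $\Sigma=I_m$ and $m=n$. Let each value $(\alpha_j,\gamma_j)\in\{0,1\}\times\{-1,1\}$ occur $m/4$ times. Run the AdaFAT with the threshold $t^*(0)$, or with a fixed positive threshold, in every testing step. For each $t\in(0,1)$ there is $c>0$ such that, for all large $n$ and with probability at least $c$, either one of its regressions is undefined or
\begin{equation*}
\FDP_{adj}(t)\geq\FDP_{ora}(t)+c .
\end{equation*}
\end{prop}

This example meets Assumption 2 of \cite{dw}, so the AdaFAT part of their Theorem 1(a) does not hold as stated. Their proof controls the alternatives that survive screening, but screening also truncates the noise of the nulls. The example does not concern the FAT-DW.

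The next proposition reduces the testing problem to the recovery of $\zeta$. The \emph{affinity} of two laws is one minus their total variation distance.

\begin{prop}\label{pro:red}
Let Assumption \ref{assu1} or Assumption \ref{assu2} hold.
\begin{enumerate}[(a)]
\item Suppose that $\hat\gamma_j'\hat\zeta-\gamma_j'\zeta$ and $\hat\sigma_{jj}-\sigma_{jj}$ tend to zero in probability, at a rate that is uniform in $(j,\alpha,B)$. Then (\ref{equ:att}) holds. Also, for every fixed $t_0>0$,
\begin{equation*}
\limsup_n\,\sup_{\alpha,B}\,\Ex\,\FDP_{adj}(t^*(t_0))\leq\tau .
\end{equation*}
\item Suppose that there are $c>0$ and deterministic $\theta_n\in\R^q$ with $\Pb(c_n\|\theta_n\|\geq c)\to1$ and the following property. For all large $n$ and every $\alpha$, the laws of $(X,Y)$ at $\alpha$ and at $\alpha+\Gamma'\theta_n$, each with a suitable prior on $B$, have affinity at least $c$. Then the oracle is unattainable.
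\end{enumerate}
\end{prop}

With few explanatory variables, the error of the best adjustment is known exactly in the limit.

\begin{them}\label{the:few}
Let Assumption \ref{assu1} hold.
\begin{enumerate}[(a)]
\item For every $n$ and $j$, every estimator $\hat c_j$, even one that knows $(F,\Gamma,\Sigma)$, satisfies
\begin{equation*}
\sup_{\alpha,B}\Ex(\hat c_j-\gamma_j'\zeta)^2\geq\gamma_j'K\gamma_j .
\end{equation*}
\item There are numbers $\epsilon_L\to0$, depending only on $F$ and $b_{max}$, such that for each fixed $L$ Algorithm \ref{alg} satisfies
\begin{equation*}
\limsup_n\,\max_{j\leq m}\Big\{\sup_{\alpha,B}\Ex(\hat\gamma_j'\hat\zeta-\gamma_j'\zeta)^2-\gamma_j'K\gamma_j\Big\}\leq\epsilon_L .
\end{equation*}
\item If $K\neq0$, the oracle is unattainable. If $K=0$, it is attained by Algorithm \ref{alg} with $L=L_n\to\infty$ slowly enough, at a rate that may depend on $F$.
\end{enumerate}
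\end{them}

Making no adjustment has risk $\|\gamma_j\|^2$. Part (a) thus says that for normal factors and unrestricted $\alpha$, no adjustment has a smaller worst-case risk than none at all. For every other law in (C1), some of the factor variance can be removed.

When $p$ is proportional to $n$, infinite information is no longer enough.

\begin{them}\label{the:many}
Let Assumption \ref{assu2} hold, and allow procedures to depend on $F$.
\begin{enumerate}[(a)]
\item For $\kappa=0$, the oracle is attainable if $K=0$ and unattainable if $K>0$.
\item For $\kappa>0$, the oracle is attainable if $\kappa<1-d$ and unattainable if $\kappa>1-d$.
\end{enumerate}
\end{them}

In every attainable case we verify the hypothesis of Proposition \ref{pro:red}(a), so its FDR bound holds too. The lower bounds use alternatives in which a fixed fraction of the effects are of the order of their standard errors. They do not conflict with results for diverging signals.

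\section{Numerical Results}
\label{sec:num}

Table \ref{tab} evaluates the theorems for one factor. Its entries are exact values and involve no simulation. The first four rows follow from the standard formulas for Fisher information. In the other rows $K=0$, because a law with finite information has an absolutely continuous density \citep{huber}.

\begin{table}[h]
\centering
\begin{tabular}{lccl}
\toprule
Factor law, standardized & $K$ & $d$ & Oracle attainable\\
\midrule
Normal & $1$ & $1$ & never\\
Logistic & $9/\pi^2$ & $1$ & never\\
Student $t_5$ & $4/5$ & $1$ & never\\
Student $t_3$ & $1/2$ & $1$ & never\\
Uniform & $0$ & $1$ & for $\kappa=0$\\
Middle-thirds Cantor & $0$ & $\log_32$ & for $\kappa<1-\log_32$\\
Zero with probability $a$, else normal & $0$ & $1-a$ & for $\kappa<a$\\
$\pm1$ & $0$ & $0$ & for $\kappa<1$\\
\bottomrule
\end{tabular}
\caption{The fraction $K$ of factor variance that cannot be removed under Assumption \ref{assu1}, and attainability under Assumption \ref{assu2}. Here $0<a<1$.}\label{tab}
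\end{table}

The simulations of \cite{dw} use Student $t_3$ variables. For independent $t_3$ factors $K=I_q/2$, so half of the factor variance can be removed asymptotically whatever the alternatives are.

\section{Conclusion}
\label{sec:con}

Under our assumptions, the factor law and the design decide whether factor adjustment needs a condition on the signals. The criterion is Fisher information for few explanatory variables. For one factor and proportionally many normal explanatory variables, it is information dimension.

Several questions remain. Theorem \ref{the:many} does not cover $\kappa=1-d>0$ or more than one factor, and its estimator for $\kappa>0$ uses an exhaustive search. Our testing lower bounds concern the realized FDP and power, and we make no claim about rules that only match their expectations.

\newpage
\begin{appendices}
\numberwithin{equation}{section}

\section{Proof of Proposition \ref{pro:ada}}

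By Proposition 2 of \cite{dw}, one factor is selected with probability tending to one, and $\max_j|\hat\gamma_j-H\gamma_j|$ and $\max_j|\hat\sigma_{jj}-1|$ are $o_p(1)$ for a random scalar $H$. Lemma \ref{lem:pca} below gives $H^2\to_p1$. A union bound shows that the unadjusted sample variances tend to $2$ uniformly in $j$, and that $\max_j|\eta_j|=O_p(\sqrt{\log n})$. The statements below hold on one event whose probability tends to one.

Whatever the value of $\hat\zeta$, one of the two groups of alternatives has $\hat\gamma_j\hat\zeta\leq0$, and so $T_{adj,j}\geq\sqrt n/2$ throughout that group. The unadjusted statistics of the alternatives obey the same bound. In each testing step, therefore, at least $m/4$ p-values are below $t_1=\tau(1-\nu)/4$. By (\ref{equ:storey}), $t^*(0)\geq t_1$. Under either thresholding rule, a statistic that is not rejected is thus at most a constant in absolute value.

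Suppose that all regressions are defined, and take an index $j$ used in the last one. It was not rejected by the unadjusted tests, so $|\vartheta_j|\leq C$. It was not in the previous rejection set, which equals the final one, so $|\vartheta_j-\hat\gamma_j\hat\zeta|\leq C$. Hence the final estimate satisfies $|\hat\zeta|\leq C_0$ for a constant $C_0$.

Since $\zeta\sim N(0,1)$, the event $|\zeta|>C_0+2$ has a fixed positive probability. On this event $|\zeta-H\hat\zeta|\geq1$. Uniformly over the nulls,
\begin{equation*}
T_{adj,j}=(1+o_p(1))\{\eta_j+\gamma_j(\zeta-H\hat\zeta)+o_p(1)\}.
\end{equation*}
Apply the Glivenko--Cantelli theorem to the $\eta_j$ in each of the two null groups. At threshold $t$, the fraction of nulls rejected is at least $t'-o_p(1)$, where $t'>t$ is the rejection probability of an $N(1,1)$ statistic. So $\FDP_{adj}(t)\geq t'/(1+t')-o_p(1)$ on this event, while $\FDP_{ora}(t)\to_pt/(1+t)$. \qed

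\section{Proof of Proposition \ref{pro:red}}

Given $X$, the vector $T_{ora}$ is normal with unit variances. Its correlation matrix $(\varrho_{jl})$ has bounded spectral norm, so $\sum_{j,l}|\varrho_{jl}|\leq Cm^{3/2}$. The maximal correlation of a normal pair is $|\varrho_{jl}|$, by Gebelein's inequality. Hence the number of oracle rejections in any deterministic index set is within $o_p(m)$ of its conditional mean, uniformly in $\alpha$. In particular,
\begin{equation}\label{equ:lln}
V_{ora}(t)=m_0t+o_p(m),\qquad R_{ora}(t)\geq mt-o_p(m).
\end{equation}

\emph{Part (a).} We have $T_{adj,j}=(1+o_p(1))(T_{ora,j}+o_p(1))$. The two decisions on $j$ can differ only if $|T_{ora,j}|$ is within $o_p(1)$ of the critical value. Since $T_{ora,j}$ has a density bounded by one, this has probability $o(1)$ uniformly in $(j,\alpha,B)$. Therefore
\begin{equation*}
\Ex|S_{adj}(t)-S_{ora}(t)|\leq o(1)\,m_1,\qquad \Ex|V_{adj}(t)-V_{ora}(t)|\leq o(1)\,m_0 .
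\end{equation*}
With (\ref{equ:lln}) and the boundedness of the FDP, this proves (\ref{equ:att}).

By monotonicity, $V_{adj}(t)=m_0t+o_p(m)$ holds uniformly in $t\in[0,1]$. Also,
\begin{equation*}
m-R_{adj}(\nu)\geq m_0-V_{adj}(\nu)=(1-\nu)m_0-o_p(m).
\end{equation*}
When $t^*=t^*(t_0)$ exists, it satisfies the inequality in (\ref{equ:storey}), because $R_{adj}$ is nondecreasing. So $V_{adj}(t^*)\leq\tau R_{adj}(t^*)+o_p(m)$. The FDR bound follows from $R_{adj}(t^*)\geq mt_0-o_p(m)$.

\emph{Part (b).} By (C2), at least $b_{min}m/(2b_{max}^2)$ indices satisfy $(\gamma_j'\theta_n)^2\geq b_{min}\|\theta_n\|^2/2$. Choose among them disjoint sets $\mathcal J_1$ and $\mathcal J_2$ of a common size $s\geq cm$, and put $r=m-2s$. Let $\alpha^{(1)}_j=0$ on $\mathcal J_1$ and $\alpha^{(1)}_j=-\gamma_j'\theta_n$ on $\mathcal J_2$, and let $\alpha^{(2)}=\alpha^{(1)}+\Gamma'\theta_n$. Take the other $r$ entries so large that, under both vectors, the oracle rejects each of them with probability $1-o(1)$. The null set of $\alpha^{(l)}$ is $\mathcal J_l$.

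Under $\alpha^{(l)}$ the oracle rejects $ts+o_p(m)$ indices of $\mathcal J_l$. On the other set its noncentralities are bounded away from zero. It therefore rejects at least $t's-o_p(m)$ indices there, for a constant $t'>t$.

Suppose that the risk in (\ref{equ:unatt}) tends to zero along a subsequence for some rules. Then there is $\delta_n\to0$ such that the event
\begin{equation*}
\mathcal A_l=\Big\{\FDP\leq\frac{ts}{ts+t's+r}+\delta_n,\quad \POW\geq\frac{t's+r}{s+r}-\delta_n\Big\},
\end{equation*}
computed with null set $\mathcal J_l$, has probability tending to one under the $l$th law. These events depend only on the rejection set. The two laws have affinity at least $c$, so some rejection set belongs to both events.

Let this set contain $N_l$ indices of $\mathcal J_l$, and assume by symmetry that $N_1\geq N_2$. The power bound in $\mathcal A_1$ gives $N_2\geq t's-o(m)$. With null set $\mathcal J_1$ we then have
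\begin{equation*}
\FDP\geq\frac{N_1}{N_1+N_2+r}\geq\frac{N_2}{2N_2+r}\geq\frac{t's}{2t's+r}-o(1).
\end{equation*}
As $t'>t$ and $s\geq cm$, this contradicts $\mathcal A_1$. \qed

\section{Proof of Theorem \ref{the:few}}
\label{app:few}

\subsection*{Lower bounds}

Fix $u\neq0$ with $J(u)<\infty$. If there is no such $u$, then $K=0$ and there is no lower bound to prove. Write $e=(\one_n-Xa)/c_n$. For $s\in\R$, take $\alpha=\alpha^0+s\Gamma'u/c_n$ and $B=-s\,au'\Gamma/c_n$. Then
\begin{equation*}
Y=\one_n\alpha^{0\prime}+(Z+s\,eu')\Gamma+E .
\end{equation*}
The variable $\Psi=\sum_ie_i\psi_u(z_i)$ has mean zero and variance $J(u)$. Applying (\ref{equ:score}) to each row gives
\begin{equation}\label{equ:ibp}
\frac{d}{ds}\Ex f(Z+s\,eu')=\Ex\big[f(Z+s\,eu')\Psi\big]
\end{equation}
for every smooth $f$ with compact support.

For (a) we use the van Trees argument \citep{gl}. Let $\alpha^0=0$ and draw $s\sim N(0,A^2)$ independently. By (\ref{equ:ibp}) and normal integration by parts,
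\begin{equation*}
\Ex\big[\{f(Z+s\,eu')-s\}\{\Psi-s/A^2\}\big]=1 .
\end{equation*}
The Cauchy--Schwarz inequality gives $\Ex\{f(Z+s\,eu')-s\}^2\geq1/(J(u)+A^{-2})$. By density in $L^2$, this holds for all measurable $f$. If $\gamma_j'u\neq0$, then, given $E$, the variable $(\vartheta_j-\eta_j-\hat c_j)/\gamma_j'u$ is such a function. It differs from $s$ by $(\gamma_j'\zeta-\hat c_j)/\gamma_j'u$. Letting $A\to\infty$ shows that the worst-case risk is at least $(\gamma_j'u)^2/J(u)$. The supremum of this ratio over $u$ is $\gamma_j'K\gamma_j$.

For the first claim of (c), scale $u$ so that $J(u)=1$. Integrate (\ref{equ:ibp}) over $s\in[0,1]$ for $|f|\leq1$. This shows that $Z$ and $Z+eu'$ are at total variation distance at most $1/2$. Proposition \ref{pro:red}(b) applies with $\theta_n=u/c_n$.

\subsection*{Upper bounds}

Let $W=Z+E\Gamma'(\Gamma\Gamma')^{-1}$. Its rows $w_i'$ are i.i.d.\ and symmetric, and $\Ex\|w_i-z_i\|^2\leq C/m$.

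\begin{lem}\label{lem:pca}
Under Assumption \ref{assu1} or Assumption \ref{assu2}, there is a random $q\times q$ matrix $H$ such that step (S1) satisfies $H'H\to_pI_q$ and $\|\widehat Z-QWH\|_F=o_p(1)$. Moreover, $\hat\gamma_j-H'\gamma_j$ and $\hat\sigma_{jj}-\sigma_{jj}$ tend to zero in probability, at a rate that is uniform in $j$.
\end{lem}

\begin{proof}
First, $Z'QZ/k\to_pI_q$. Under (C3) this follows from $\Ex\|PZ\|_F^2=q(p+1)\leq q\ell_n\sqrt n$. Under (C4), the range of $Q$ is a uniformly distributed $k$-dimensional subspace of $\one_n^\perp$. So $\|QZ\|^2/\|Q(\one_n)Z\|^2$ has the $\mathrm{Beta}(k/2,p/2)$ law, which gives the claim. Since $\|W-Z\|_F=o_p(\sqrt n)$, also $W'QW/k\to_pI_q$.

We have $\widetilde Y=QW\Gamma+QE\,Q(\Gamma')$, and hence
\begin{equation*}
\widetilde Y\widetilde Y'=QW\Gamma\Gamma'W'Q+QE\,Q(\Gamma')E'Q .
\end{equation*}
The second term is positive semidefinite with norm at most $\|E\|^2=O_p(m+n)$. Let $\Omega$ be the diagonal matrix of the $q$ leading eigenvalues of $\widetilde Y\widetilde Y'$. The first term shows that $\Omega\succeq cmnI_q$ with probability tending to one. Put $H=\Gamma\Gamma'W'\widehat Z\Omega^{-1}$. From $\widehat Z=\widetilde Y\widetilde Y'\widehat Z\Omega^{-1}$ we get
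\begin{equation*}
\|\widehat Z-QWH\|_F=O_p\Big(\frac{(m+n)\sqrt n}{mn}\Big)=o_p(1).
\end{equation*}
Now $\widehat Z'\widehat Z=kI_q$ gives $H'H\to_pI_q$, and $\|\widehat Z-QZH\|_F=o_p(\sqrt n)$. The $j$th column of $\widetilde Y$ is $\tilde y_j=Q(Z\gamma_j+E_j)$, where $E_j$ is the $j$th column of $E$. The last two claims follow from $Z'QE_j/k\to_p0$ and $\|QE_j\|^2/k-\sigma_{jj}\to_p0$, whose rates do not depend on $j$.
\end{proof}

Let Assumption \ref{assu1} hold. By the polar decomposition of $H$ and the remark after Algorithm \ref{alg}, we may rotate $\widehat Z$ and assume that $H\to_pI_q$. Then $\|\widehat Z-Z\|_F=o_p(\sqrt n)$.

\begin{lem}\label{lem:exp}
For every odd Schwartz function $g$ on $\R^q$,
\begin{equation*}
\sum_ie_i\,g(\hat z_i)=\sum_ie_i\,g(z_i)-\Ex[\nabla g(z)]'\zeta+o_p(1).
\end{equation*}
\end{lem}

\begin{proof}
Let $\delta_i=\sum_lP_{il}w_l$ and $\tilde w_i=w_i-\delta_i$. Then $\Ex\|\delta_i\|^2\leq CP_{ii}$, and $\sum_ie_i\delta_i=W'e$ because $Pe=e$. Let $f$ be odd, with $f$ and its first two derivatives bounded by one. Put $\bar f=\Ex\nabla f(w_1)$. By Taylor's formula,
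\begin{equation*}
\sum_ie_if(\tilde w_i)=\sum_ie_if(w_i)-\bar f'W'e-\sum_{i,l}e_iP_{il}\{\nabla f(w_i)-\bar f\}'w_l+O\Big(\sum_i|e_i|\|\delta_i\|^2\Big).
\end{equation*}
The remainder and the terms with $i=l$ have expected absolute value at most $C\sum_i|e_i|P_{ii}\leq C\ell_n$. The terms with $i\neq l$ are centered, and those belonging to different unordered pairs are uncorrelated. Their sum has variance at most $C\sum_{i,l}e_i^2P_{il}^2=C\sum_ie_i^2P_{ii}\leq C\ell_n$. Thus
\begin{equation}\label{equ:taylor}
\Ex\Big|\sum_ie_if(\tilde w_i)-\sum_ie_i\{f(w_i)-\bar f'w_i\}\Big|\leq C(\ell_n+\ell_n^{1/2}).
\end{equation}
By symmetry, the second sum in (\ref{equ:taylor}) has independent centered terms. Its variance is bounded, and replacing $w_i$ by $z_i$ and $\bar f$ by $\Ex\nabla f(z)$ changes it by $O_p(m^{-1/2})$. This proves the lemma with $\tilde w_i$ in place of $\hat z_i$.

By Lemma \ref{lem:pca} and the Cauchy--Schwarz inequality, $\sum_ie_i\{g(\hat z_i)-g(H'\tilde w_i)\}=o_p(1)$. It remains to remove $H$. Write $g(H'x)=\int\sin(\omega'x)\,a_H(\omega)\,d\omega$, where $a_H\to a_I$ in the Schwartz topology as $H\to I$. Put $\Xi(\omega)=\sum_ie_i\sin(\omega'\tilde w_i)$. By (\ref{equ:taylor}), $\Ex|\Xi(\omega)|\leq C(1+\|\omega\|)^2$. Therefore $|\sum_ie_i\{g(H'\tilde w_i)-g(\tilde w_i)\}|$ is at most
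\begin{equation*}
\sup_\omega\big\{(1+\|\omega\|)^{q+3}|a_H(\omega)-a_I(\omega)|\big\}\int\frac{|\Xi(\omega)|\,d\omega}{(1+\|\omega\|)^{q+3}}=o_p(1)\,O_p(1).\qedhere
\end{equation*}
\end{proof}

Let $D=\Ex\nabla\phi(z)$, $M=\Ex\phi(z)\phi(z)'+I/L$ and $K_L=(D'M^{-1}D)^{-1}$. Since $\phi$ and $\nabla\phi$ are Lipschitz, $\widehat D\to_pD$ and $\widehat M\to_pM$. Lemma \ref{lem:exp} covers the nonlinear coordinates of $\phi$. For the linear ones, both sides of its expansion are zero. It follows that
\begin{equation*}
\zeta^\circ=\zeta-\xi+o_p(1),\qquad \xi=K_LD'M^{-1}\sum_ie_i\phi(z_i),\qquad \Ex\xi\xi'\preceq K_L .
\end{equation*}

We next show that $K_L\to K$. The quadratic form
\begin{equation*}
J_L(u)=u'K_L^{-1}u=\sup_a\big\{2\,\Ex\,u'\nabla(a'\phi)-\Ex(a'\phi)^2-\|a\|^2/L\big\}
\end{equation*}
is nondecreasing in $L$ and satisfies $\|u\|^2/2\leq J_L(u)\leq J(u)$. In (\ref{equ:J}), replacing $g$ by its odd part keeps the first term and does not increase $\Ex g^2$. After a cutoff and a mollification, we may therefore restrict the supremum to odd Schwartz functions. The Hermite expansion of such a function converges to it uniformly, together with the gradient, and every partial sum has the form $a'\phi$ for some $L$. Hence $J_L\uparrow J$.

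For $v\in\R^q$, the maximum $v'K_Lv$ of $2v'u-J_L(u)$ is attained at $K_Lv$, which is bounded in $L$. Let $u$ be a limit point of these maximizers. By monotonicity, $\lim_Lv'K_Lv\leq2v'u-J_{L'}(u)$ for every $L'$. So the limit is at most $v'Kv$. The reverse inequality follows from $J_L\leq J$.

Let $\Pi$ be the projection onto the ball of radius $L$. The difference $\hat\gamma_j'\hat\zeta-\gamma_j'\Pi(\zeta-\xi)$ is $o_p(1)$ and is bounded by $L(\|\tilde y_j\|/\sqrt k+b_{max})$. The square of this bound is uniformly integrable, because $\|\tilde y_j\|^2/k\leq Cn^{-1}\sum_i(\|z_i\|^2+\varepsilon_{ij}^2)$. So the difference tends to zero in $L^2$, uniformly in $j$.

Finally, $\max_ie_i^2\leq\max_iP_{ii}\to0$. By the Lindeberg theorem, $\zeta-\xi$ converges in law and in second moment to a centered normal vector $G$ with $\Ex\|G\|^2\leq6q$. Hence
\begin{equation*}
\lim_n\Ex\|\Pi(\zeta-\xi)-(\zeta-\xi)\|^2=\Ex(\|G\|-L)_+^2\leq C/L^2 .
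\end{equation*}
The root mean square of $\hat\gamma_j'\hat\zeta-\gamma_j'\zeta$ is thus at most $(\gamma_j'K_L\gamma_j)^{1/2}+C/L+o(1)$. No variable in this argument depends on $(\alpha,B)$, and (b) follows.

Part (b) holds along every sequence $(\Gamma,\Sigma)$ allowed by (C2), and therefore uniformly over such pairs. If $K=0$, a diagonal argument gives $L_n\to\infty$, not depending on $(\Gamma,\Sigma)$, for which the risk tends to zero. Lemma \ref{lem:pca} and Proposition \ref{pro:red}(a) complete the proof of (c). \qed

\section{Proof of Theorem \ref{the:many}}

Under (C4), the ratio $\omega=c_n^2/n$ has the $\mathrm{Beta}((n-p)/2,p/2)$ law, with $\omega=1$ if $p=0$. It tends to $1-\kappa$ in probability.

\subsection*{Lower bounds}

Suppose first that $K>0$. The total variation bound of Appendix \ref{app:few} holds for any unit vector in place of $e$. Use it with $\one_n/\sqrt n$, $B=0$ and $\theta_n=u/\sqrt n$. Proposition \ref{pro:red}(b) gives the negative half of (a).

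Now let $\kappa>1-d$, and fix $1-\kappa<\rho<s<d$. Write $\gamma=\Gamma'$ and $\sigma^2=1/(\gamma'\Sigma^{-1}\gamma)$, which is of order $1/m$. We can decompose $E=\sigma g\gamma'+E^\perp$, where $g=\sigma E\Sigma^{-1}\gamma\sim N(0,I_n)$ is independent of $E^\perp$. For $\alpha=\alpha^0+\theta\gamma$ and $B=b\gamma'$,
\begin{equation}\label{equ:sub}
Y=\one_n\alpha^{0\prime}+(\theta\one_n+Xb+v)\gamma'+E^\perp,\qquad v=Z+\sigma g .
\end{equation}
It suffices to bound the affinity between the laws of $(X,\theta\one_n+Xb+v)$ at two values of $\theta$. Let $\ent$ denote differential entropy. All entropies below are finite, because $v$ has finite variance and a normal component.

\emph{Step 1: a random projection of $v$ has entropy at least $-Cn$.} Let $N=\lfloor\rho n\rfloor$, and let $A$ be an independent $N\times n$ matrix with i.i.d.\ $N(0,1/n)$ entries. Let $\mu$ be the law of $v$, and let $f_A$ be the continuous density of $Av$ given $A$. We use the energy method of \cite{kaufman}. For fixed $\Delta\neq0$, the density of $A\Delta$ at zero is $(2\pi\|\Delta\|^2/n)^{-N/2}$. Smoothing $f_A$ by a narrow normal kernel and applying Fatou's lemma gives
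\begin{equation*}
\Ex[f_A(Av)\mid v]\leq\mathcal E(v):=\int\big(\|x-v\|/\sqrt n\big)^{-N}\mu(dx).
\end{equation*}
By Jensen's inequality, $\ent(Av\mid A)\geq-\Ex\log\mathcal E(v)$.

For $l\geq0$ put $r_l=2^{-l}$ and
\begin{equation}\label{equ:G}
G_l(y)=\Ex\exp\Big\{-\frac{(y-v_1)^2}{r_l^2}\Big\}
=\frac{r_l}{\sqrt{r_l^2+2\sigma^2}}\,\Ex\exp\Big\{-\frac{(y-z)^2}{r_l^2+2\sigma^2}\Big\}.
\end{equation}
By Markov's inequality, $\mu\{x:\|x-v\|\leq r_l\sqrt n\}\leq\exp(n)\prod_iG_l(v_i)$. Define $l_0=O(\log m)$ by $\sigma\leq r_{l_0}<2\sigma$. For $l>l_0$, formula (\ref{equ:G}) gives $G_l\leq2^{1+l_0-l}G_{l_0}$. Split the integral $\mathcal E(v)$ into dyadic shells. Since $N<n$, the bounds for $l>l_0$ add up to at most $2^n$ times the bound for $l_0$. Thus
\begin{equation}\label{equ:energy}
\mathcal E(v)\leq1+C^n\sum_{l=0}^{l_0}2^{lN}\prod_iG_l(v_i).
\end{equation}

Fix $l\leq l_0$. Let $a_i=\lfloor z_i/r_l\rfloor$, with probability mass function $\pi_l$. Since $\sigma\leq r_l$, we have $\Ex G_l(y+\sigma g_1)\leq\Ex\exp\{-(y-z)^2/(5r_l^2)\}$. It follows that
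\begin{equation*}
\Ex\frac{G_l(v_1)}{\pi_l(a_1)}\leq\sum_{a\in\mathbb Z}\ \sup_{y\in[ar_l,(a+1)r_l)}\Ex\exp\Big\{-\frac{(y-z)^2}{5r_l^2}\Big\}\leq C .
\end{equation*}
So $\prod_iG_l(v_i)=U_l\exp(-I_l)$, where $I_l=-\sum_i\log\pi_l(a_i)$ and $\Ex U_l\leq C^n$.

Because $s<d$, we have $\Ex I_l=n\mathcal H_{r_l}\geq nsl\log2-Cn$. Next, for $x>0$,
\begin{equation*}
\Pb\{-\log\pi_l(a_1)>\log(1+a_1^2)+x\}\leq\exp(-x)\sum_{a\in\mathbb Z}(1+a^2)^{-1}.
\end{equation*}
Together with $|a_1|\leq2^l|z_1|+1$, this gives $\mathrm{Var}\,I_l\leq Cn(l+1)^2$. Since $N\leq\rho n$ and $\rho<s$,
\begin{equation*}
[Nl\log2-I_l]_+\leq Cn+[\Ex I_l-I_l-cn(l+1)]_+ .
\end{equation*}
By the inequality $[x-y]_+\leq x^2/(4y)$ for $y>0$, the last term has mean at most $C(l+1)$. Taking logarithms in (\ref{equ:energy}) now yields
\begin{align*}
\Ex\log\mathcal E(v)&\leq Cn+\Ex\log\Big(1+\sum_{l\leq l_0}U_l\Big)+\Ex\max_{l\leq l_0}[Nl\log2-I_l]_+\\
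&\leq Cn+C(l_0+1)^2\leq Cn,
\end{align*}
where we used $\log m=o(\sqrt n)$. Write $A=(AA')^{1/2}O$, where $O$ has uniformly distributed orthonormal rows. By concavity, $\Ex\log\det AA'\leq0$. Hence
\begin{equation}\label{equ:ent}
\ent(Ov\mid O)\geq\ent(Av\mid A)\geq-Cn .
\end{equation}

\emph{Step 2: one further coordinate has entropy at least $-C$.} Let $o_0=\one_n/\sqrt n$, let $o_1,\ldots,o_{n-1}$ be a uniformly distributed orthonormal basis of $\one_n^\perp$, and put $\chi_l=o_l'v$. In this step all entropies are conditional on the basis. Every unit linear functional of $v$ has variance $1+\sigma^2$, and so has entropy at most $C$.

The row space of $O$ meets $\one_n^\perp$ in a uniformly distributed subspace of dimension $N-1$. So (\ref{equ:ent}) and subadditivity give $\ent(\chi_1,\ldots,\chi_{N-1})\geq-Cn$. Conditioning also on $Z$ shows that $\ent(\chi_0\mid\chi_1,\ldots,\chi_{N-1})\geq\log\sigma\geq-Cn$. By the chain rule,
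\begin{equation*}
\sum_{l=1}^{N-1}\ent_l=\ent(\chi_1,\ldots,\chi_{N-1}\mid\chi_0)\geq-Cn,\qquad
\ent_l:=\ent(\chi_l\mid\chi_0,\ldots,\chi_{l-1}).
\end{equation*}
The $\ent_l$ are nonincreasing, because the basis is exchangeable and conditioning reduces entropy. Monotonicity of this kind is also used by \cite{rp}. The sum is therefore at most $Ck+(N-1-k)\ent_{k+1}$. Since $\rho>1-\kappa$, we have $N-1-k\geq cn$, and so $\ent_{k+1}\geq-C$.

\emph{Step 3: the intercept has entropy at least $-C$.} Write $e=\sqrt\omega\,o_0+\sqrt{1-\omega}\,o$, where $o$ is a unit vector orthogonal to $\one_n$ and to the range of $Q$. The law of $X$ is invariant under rotations that fix $\one_n$. So the pair (range of $Q$, $o$) has the same law as $(\mathrm{span}(o_1,\ldots,o_k),o_{k+1})$. Put
\begin{equation*}
\xi=\sqrt n\,e'v/c_n=o_0'v+\sqrt{(1-\omega)/\omega}\;o'v .
\end{equation*}
Since $0<\kappa<1$, both $\Ex\omega^{-1}$ and $\Ex(1-\omega)^{-1}$ are bounded. Hence $\Ex\xi^2\leq C$ and
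\begin{equation*}
\ent(\xi\mid X,Qv)\geq\ent(\xi\mid X,Qv,o_0'v)=\ent_{k+1}+\tfrac12\Ex\log\frac{1-\omega}{\omega}\geq-C .
\end{equation*}

\emph{Step 4: from entropy to affinity.} Let $f$ be the density of $\xi$ given $(X,Qv)$, so that $\Ex\log f(\xi)\leq C$. We have
\begin{equation*}
[-\log f(\xi)]_+\leq\log(1+\xi^2)+\frac{1}{(1+\xi^2)f(\xi)},
\end{equation*}
and the last term has mean at most $\pi$. Hence $\Ex|\log f(\xi)|\leq C$. By Markov's inequality, there is a constant $C_1$ such that the random set
\begin{equation*}
\mathcal S=\{x:|x|\leq C_1,\ 1/C_1\leq f(x)\leq C_1\}
\end{equation*}
contains $\xi$ with probability at least $1/2$. Its Lebesgue measure then satisfies $\Ex|\mathcal S|\geq1/(2C_1)$, and
\begin{equation*}
\int\Ex|\mathcal S\cap(\mathcal S+x)|\,dx=\Ex|\mathcal S|^2\geq\frac1{4C_1^2}.
\end{equation*}
The integrand is at most $2C_1$ and vanishes for $|x|>2C_1$. So there is a deterministic $u_n$ with $c\leq|u_n|\leq2C_1$ and $\Ex|\mathcal S\cap(\mathcal S+u_n)|\geq c$. It follows that
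\begin{equation*}
\Ex\int\min\{f(x),f(x-u_n)\}\,dx\geq c .
\end{equation*}

Let $\theta_n=u_n/\sqrt n$. Adding $\theta_n\one_n$ to $v$ leaves $Qv$ unchanged and adds $u_n$ to $\xi$. Since $Q(X)=Q+ee'$, the laws of $(X,Q(X)(\theta\one_n+v))$ at $\theta=0$ and $\theta=\theta_n$ have affinity at least $c$.

The rest of the vector $\theta\one_n+Xb+v$ is determined by $b+(X'X)^{-1}X'(\theta\one_n+v)$. Give $b$ the prior $N(0,\lambda I_p)$ and let $\lambda\to\infty$ with $n$ fixed. Replacing this last statistic by $b$ then changes either joint law by a vanishing amount in total variation. For large $\lambda$, the two laws of the data in (\ref{equ:sub}) thus have affinity at least $c/2$, for every $\alpha^0$. Proposition \ref{pro:red}(b) gives the negative half of (b).

\subsection*{Upper bounds}

In both positive cases $J(1)=\infty$. Indeed, if $J(1)<\infty$, then (\ref{equ:score}) gives $\Ex g'(z)\leq\sqrt{J(1)}\sup|g|$. An interval of length $r$ then has probability at most $\sqrt{J(1)}\,r$, which forces $d=1$.

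Split the rows into a first part of size $n_1$, marked by the subscript $(1)$, and a second part of size $n_2=\lfloor\epsilon n\rfloor$. Put $k_1=n_1-p-1$ and $\rho=\lim k_1/n_1$. If $\kappa=0$, take $\epsilon=1/2$. If $0<\kappa<1-d$, take $\epsilon>0$ so small that $\rho>d$.

\emph{Step 1: reduction to one regression.} Apply (S1) to the first part to obtain $\widehat\Gamma$ and $\widehat\Lambda$. Put $\hat v=\widehat\Gamma'/\|\widehat\Gamma\|^2$ and
\begin{equation*}
w=Y\hat v=\theta\one_n+Xb+hZ+E\hat v,\qquad \theta=\alpha'\hat v,\quad b=B\hat v,\quad h=\Gamma\hat v .
\end{equation*}
In the notation of Lemma \ref{lem:pca}, $\|\hat v\|^2=k_1/\Omega=O_p(1/m)$. So $\|E_{(1)}\hat v\|=o_p(\sqrt n)$. The singular value decomposition gives $Q_{(1)}w_{(1)}=\widehat Z$. Comparing with Lemma \ref{lem:pca}, we get $h-H=o_p(1)$. Thus $h^2\to_p1$ and $\hat\gamma_j=h\gamma_j+o_p(1)$.

The residual space of the first part, padded with zeros, lies in the range of $Q$. So $\hat v$ is a function of $(X,QY)$, and it is independent of $\eta$. Hence $\eta'\hat v=o_p(1)$ and $e'w=c_n\theta+h\zeta+o_p(1)$. Given an estimator $\hat\theta$, set $\hat\zeta=e'w-c_n\hat\theta$. Then
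\begin{equation*}
\hat\gamma_j\hat\zeta-\gamma_j\zeta=\hat\gamma_jc_n(\theta-\hat\theta)+o_p(1),\qquad c_n\leq\sqrt n .
\end{equation*}
For each $\delta>0$ we construct $\hat\theta$, with an error that does not depend on $(\alpha,B)$, such that
\begin{equation}\label{equ:goal}
\limsup_n\Pb(\sqrt n\,|\hat\theta-\theta|>\delta)\leq\delta .
\end{equation}
A diagonal argument as in Appendix \ref{app:few}, followed by Proposition \ref{pro:red}(a), then finishes the proof.

\emph{Step 2: the slopes.} For each $\delta_1>0$ we find $\hat b$, computed from the first part, with $\Pb(\|\hat b-b\|\leq\delta_1)\to1$. Let $Q_0=Q(\one_{n_1})$. The matrix $Q_0X_{(1)}$ has the singular values of an $(n_1-1)\times p$ standard normal matrix. Since $\lim p/n_1<1$, the smallest of them exceeds $c\sqrt n$ with probability tending to one. If $\kappa=0$, least squares suffices, because $\|P_{(1)}(hZ_{(1)}+E_{(1)}\hat v)\|=o_p(\sqrt n)$.

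Let $\kappa>0$ and fix $d<s<s'<\rho$. There are arbitrarily small $r$ with $\mathcal H_r\leq s\log(1/r)$. For such an $r$, the asymptotic equipartition property provides a deterministic set $\mathcal C\subset\R^{n_1}$ with $|\mathcal C|\leq(3r^{-s})^{n_1}$ that contains both vectors $\pm r\lfloor Z_{(1)}/r\rfloor$ with probability tending to one. With probability tending to one, one of these two vectors, say $a^0$, satisfies
\begin{equation*}
\|hZ_{(1)}+E_{(1)}\hat v-a^0\|\leq2r\sqrt{n_1}.
\end{equation*}
Let $\hat a$ minimize $\|Q_{(1)}(w_{(1)}-a)\|$ over $a\in\mathcal C$. On these events $\|Q_{(1)}(\hat a-a^0)\|\leq4r\sqrt{n_1}$.

For a fixed $\Delta$ with $Q_0\Delta\neq0$, the ratio $\|Q_{(1)}\Delta\|^2/\|Q_0\Delta\|^2$ has the $\mathrm{Beta}(k_1/2,p/2)$ law. Therefore
\begin{equation*}
\Pb(\|Q_{(1)}\Delta\|<\lambda\|Q_0\Delta\|)\leq C^n\lambda^{k_1}.
\end{equation*}
Given $Z$, which is independent of $X$, there are at most $2|\mathcal C|$ candidates for $\hat a-a^0$. Take $\lambda=r^{s'/\rho}$. The union bound is at most $C^nr^{(s'-s+o(1))n_1}$, with $C$ free of $r$, and it tends to zero for small $r$. So with probability tending to one,
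\begin{equation*}
\|Q_0(\hat a-a^0)\|\leq4r^{1-s'/\rho}\sqrt{n_1}.
\end{equation*}
Let $\hat b$ be the least squares slope of $w_{(1)}-\hat a$ on $(\one_{n_1},X_{(1)})$. Then
\begin{equation*}
\|\hat b-b\|\leq\frac{\|Q_0(hZ_{(1)}+E_{(1)}\hat v-\hat a)\|}{c\sqrt n}\leq Cr^{1-s'/\rho},
\end{equation*}
which is below $\delta_1$ for small $r$.

\emph{Step 3: the intercept.} Let $\delta_2>0$. We have $J(1)=\infty$, and by Appendix \ref{app:few} odd Schwartz functions suffice in (\ref{equ:J}). So one of them satisfies $\Ex g'(z)=1$ and $\Ex g(z)^2\leq\delta_2$. On the second part define
\begin{equation*}
u_i=w_i-x_i'\hat b=\theta+\xi_i,\qquad \xi_i=hz_i+x_i'(b-\hat b)+\varepsilon_i'\hat v,
\end{equation*}
where $\varepsilon_i'$ is the $i$th row of $E$. Given the first part, the $\xi_i$ are i.i.d.\ and symmetric. Each equals $hz_i$ plus an independent normal variable of variance $\|\hat b-b\|^2+\hat v'\Sigma\hat v$. Choose $\delta_1$ small, depending on $g$. Then, with probability tending to one, the conditional moments satisfy
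\begin{equation*}
\Ex g(\xi_i)=0,\qquad \Ex g'(\xi_i)\geq1/2,\qquad \Ex g(\xi_i)^2\leq2\delta_2 .
\end{equation*}
With sums and averages taken over the second part, set
\begin{equation*}
\hat\theta=\bar u+\frac{\sum_ig(u_i-\bar u)}{\sum_ig'(u_i-\bar u)},
\end{equation*}
and $\hat\theta=\bar u$ if the denominator vanishes. Since $\bar\xi=O_p(n^{-1/2})$ and $g''$ is bounded, Taylor's formula gives
\begin{equation*}
\hat\theta-\theta=\frac{\sum_ig(\xi_i)+O_p(1)}{\sum_ig'(\xi_i-\bar\xi)} .
\end{equation*}
The denominator exceeds $n_2/3$ with probability tending to one. By Chebyshev's inequality, the left side of (\ref{equ:goal}) is at most $C\delta_2/(\epsilon\delta^2)$. A small enough $\delta_2$ proves (\ref{equ:goal}). \qed

\end{appendices}

\end{document}
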